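\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf How Many Lags Do Micro Data Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Iao and Selvakumar (2024) show that a linear Gaussian factor model collapses to a first-order vector autoregression as the cross-section $M$ grows, with the sample length $T$ held fixed. We extend the collapse to nonlinear, non-Gaussian state-space models and find its exact size. A likelihood that keeps $p$ lags has Kullback--Leibler error $(\kappa_p+o(1))(T-p-1)M^{-2p}$, uniformly in $T$, with an explicit constant $\kappa_p$. In nondegenerate models one lag therefore suffices if and only if $T=o(M^2)$. For linear sequence-space models with $q$ shocks and possibly infinitely many factors, we give a necessary and sufficient condition for collapse. It forces the number of factors to be at most $(p+1)q$. When it fails, order $\log(MT)$ lags suffice for nondegenerate, geometrically decaying impulse responses, and this order is optimal.
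\end{abstract}

\section{Introduction}

A large cross-section of households says a great deal about the current aggregate state. This suggests that the likelihood of a heterogeneous-agent model can be evaluated by conditioning each cross-section on its immediate predecessor and discarding the earlier history. Iao and Selvakumar (2024), henceforth IS, build an estimator on this idea. Their Theorem 1 states that, in a linear Gaussian dynamic factor model (DFM), the autoregressive coefficients beyond the first lag vanish as the number of units $M$ grows. Their Theorem 2 concludes that, for a fixed number of periods $T$, the error of the first-order log-likelihood tends to zero in mean.

This paper strengthens these results in three ways. First, we drop linearity and normality. Theorem \ref{thm:bound} bounds the error of a $p$-lag likelihood in finite samples for an arbitrary measurement equation. If a single cross-section estimates the state at rate $M^{-1/2}$, the bound has order $TM^{-2p}$. Second, we show that this order is exact. Theorem \ref{thm:sharp} gives the leading constant, which no other $p$-lag likelihood can improve. Third, we treat models with fewer shocks than factors, such as those produced by the sequence-space method of Auclert et al.\ (2021). Theorem \ref{thm:class} determines exactly which of them collapse. Low rank, an assumption in IS, turns out to be necessary but not sufficient.

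\paragraph{Existing methods}
The closest work is IS, who build on Sargent and Selvakumar; see Sargent, Selvakumar and Yang (2026). In linear factor models, Kalman and cross-sectional estimates of the factors are known to be asymptotically equivalent (Bai and Li 2016; Barigozzi and Luciani 2019; Barigozzi, Fresoli and Ruiz 2026). Noise-free rational processes with fewer shocks than variables are generically finite autoregressions (Anderson and Deistler 2008; Forni et al.\ 2015). Section \ref{sec:oneshock} shows that accurate factor estimates and a finite autoregression for the factors do not make the truncated likelihood accurate.

Likelihoods with truncated conditioning go back at least to Azzalini (1983). Their accuracy is related to how fast a filter forgets. Atar and Zeitouni (1997) bound this speed, including for small observation noise, through Birkhoff's contraction coefficient. Van Handel (2008) obtains forgetting from informative observations alone. Whiteley (2017) gives Wasserstein rates for linear Gaussian states and log-concave likelihoods. For finite state spaces, Shuval and Tal (2018) bound conditional mutual information, and Zuk et al.\ (2005) compare finite-window entropies with the entropy rate at small noise. To our knowledge, neither the likelihood bound and constant below nor the classification in Theorem \ref{thm:class} was known. Our main tool is to swap two independent copies of the state path, which produces an Ising chain. We borrow this device from statistical mechanics; see the cluster swapping of Sheffield (2005).

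\paragraph{Application}
We compute the constant for a model of income dispersion that is outside the linear framework. We also give a two-factor model that meets every condition listed in Assumption 3 of IS, yet whose first-order likelihood error does not vanish. So the invertibility of the shock covariance, which their proof uses implicitly, cannot simply be omitted.

\medskip
Section \ref{sec:frame} states the main theorems and Section \ref{sec:ill} gives the examples. Section \ref{sec:ext} covers sequence-space models and Bayesian inference, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Estimation framework}\label{sec:frame}

Let $x_t\in\R^N$ be the aggregate state and $y_t$ the date-$t$ cross-section of $M$ units. We write $|\cdot|$ for the Euclidean norm and $\norm{X}_r=(\E|X|^r)^{1/r}$. For matrices, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ the Frobenius norm. Mutual information is denoted $\MI$.

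\begin{assumption}\label{ass:model}
The model satisfies the following conditions.
\begin{enumerate}
\item $(x_t)_{t\ge0}$ is a Markov chain with initial density $\pi$ and transition density $k(x,z)>0$. Given the states, the $y_t$ are independent, with densities $g_t(\cdot\mid x_t)$ relative to a $\sigma$-finite measure on a standard Borel space.
\item $\log k$ is twice continuously differentiable, and $H(x,z)=(\partial^2\log k/\partial z_i\partial x_j)_{ij}$ satisfies $\norm{H}\le b<\infty$.
\end{enumerate}
\end{assumption}

The first condition leaves the measurement equation free. Outcomes may be discrete, censored or dependent across households, and the households may change every period, as in Liu and Plagborg-M\o ller (2023). The second holds if $x_{t+1}=h(x_t)+w_{t+1}$, where $h$ is smooth and Lipschitz and the log-density of $w_t$ is smooth with bounded Hessian. Nondegenerate Gaussian and Student shocks qualify.

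\begin{definition}
Let $f$ be the true density and $\ell=\log f(y_{1:T})$. For $p\ge1$, a \textbf{$p$-lag log-likelihood} is any sum $\tilde\ell=\sum_{t=1}^T\log\tilde f_t(y_t\mid y_{t-p:t-1})$ of log conditional densities, with dates before $1$ omitted. The choice $\tilde f_t=f$ is denoted $\ell^{(p)}$, and $\Delta_{p,T}=\E[\ell-\ell^{(p)}]$.
\end{definition}

We take $T\ge p+2$ throughout. In a stationary model, each term of $\ell^{(p)}$ requires integration over at most $p+1$ consecutive states and no recursion through the sample. The following standard facts show that $\Delta_{p,T}$ controls the criterion $\E|\ell-\tilde\ell|$ used by IS.

\begin{proposition}\label{prop:basic}
We have $\Delta_{p,T}=\sum_{t=p+2}^T\MI(y_t;y_{1:t-p-1}\mid y_{t-p:t-1})$. For every $p$-lag log-likelihood, with $D=\E[\ell-\tilde\ell]$,
\[
\Delta_{p,T}\le D\le \E|\ell-\tilde\ell|\le D+\sqrt{2D}.
\]
\end{proposition}

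\subsection{The likelihood of high-dimensional state-space models}

Put $Y=y_{1:p}$ and $x=x_{0:p+1}$. Let $x'$ be a conditionally independent copy of $x$ given $Y$, and define
\[
J_t=\frac12\log\frac{k(x_t,x_{t+1})\,k(x'_t,x'_{t+1})}{k(x_t,x'_{t+1})\,k(x'_t,x_{t+1})},\qquad t=0,\dots,p .
\]

\begin{lemma}\label{lem:swap}
Under the first condition of Assumption \ref{ass:model},
\[
\MI(x_0;x_{p+1}\mid Y)\le \E\prod_{t=0}^pJ_t^2 .
\]
\end{lemma}

The lemma explains the rate. Each $J_t$ is at most a multiple of $|x_t-x'_t|\,|x_{t+1}-x'_{t+1}|$. At each of the $p$ observed dates the two copies are about $M^{-1/2}$ apart, and this gap enters the product to the fourth power.

To make this precise, let $\hat x_t$ be any estimator of $x_t$ based on $y_t$ alone, and set
\[
e_r=\sup_t\norm{\hat x_t-x_t}_r,\qquad s_r=\sup_t\norm{x_{t+1}-x_t}_r .
\]

\begin{theorem}\label{thm:bound}
Under Assumption \ref{ass:model}, for all $M,N,p,T$ and with $r=4p+4$,
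\[
\Delta_{p,T}\le (T-p-1)\,(2b)^{2p+2}(s_r+e_r)^4\,e_r^{4p}.
\]
\end{theorem}

Stationarity is not required, so random-walk states are covered. So are weak factors, for which $e_r$ tends to zero more slowly than $M^{-1/2}$. To identify the constant we add a regularity condition.

\begin{assumption}\label{ass:reg}
As $M\to\infty$, with $p$ fixed:
\begin{enumerate}
\item $k$ and $\pi$ do not depend on $M$, $\pi$ is invariant, and $g_t$ does not depend on $t$;
\item for some $r>4p+4$, $s_r<\infty$ and $e_r=O(M^{-1/2})$;
\item $M\Var(x_t\mid y_t)-\Lambda(x_t)\to0$ in probability, for a continuous matrix function $\Lambda$.
\end{enumerate}
\end{assumption}

The requirements on the micro data involve only a single cross-section. In regular models $\Lambda$ is the inverse Fisher information of one household. Define the scores
\[
u^-(x,z)=\nabla_z\log k(x,z),\qquad u^+(x,z)=\nabla_x\log k(x,z).
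\]
Let $\bar u^-$ be $u^-(x_0,x_1)$ minus its mean given $x_1$. Let $\bar u^+$ be $u^+(x_p,x_{p+1})$ minus its mean given $x_p$. Put
\begin{equation}\label{eq:chi}
\chi=(\bar u^+)^\top\Lambda(x_p)H(x_{p-1},x_p)\Lambda(x_{p-1})\cdots H(x_1,x_2)\Lambda(x_1)\,\bar u^-,
\qquad \kappa_p=\tfrac12\E\chi^2 .
\end{equation}
For $p=1$ this reads $\chi=(\bar u^+)^\top\Lambda(x_1)\bar u^-$.

\begin{theorem}\label{thm:sharp}
Under Assumptions \ref{ass:model} and \ref{ass:reg}, $\kappa_p$ is finite and
\[
\sup_{T\ge p+2}\left|\frac{M^{2p}\Delta_{p,T}}{T-p-1}-\kappa_p\right|\longrightarrow0 .
\]
If $H$ and $\Lambda$ are everywhere invertible, then $\kappa_p>0$. Whenever $\kappa_p>0$, the following are equivalent for a sequence $T=T_M$:
\begin{enumerate}
\item $T=o(M^{2p})$;
\item $\E|\ell-\ell^{(p)}|\to0$;
\item $\E|\ell-\tilde\ell|\to0$ for some sequence of $p$-lag log-likelihoods.
\end{enumerate}
\end{theorem}

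Each additional lag thus multiplies the admissible sample length by order $M^2$.

\subsection{Reduced-rank VARs}

The model of IS is the stationary DFM
\begin{equation}\label{eq:dfm}
x_{t+1}=Ax_t+Cw_{t+1},\qquad y_t=Gx_t+v_t,
\end{equation}
with independent white noises $w_t\sim\mathcal N(0,I)$ and $v_t\sim\mathcal N(0,R)$. Here $A$ and $C$ are fixed, $A$ is stable and $R\succ0$. We assume $M(G^\top R^{-1}G)^{-1}\to\Lambda\succ0$. We do not require $A$ to be invertible or $R$ to be scalar. Write $Q=CC^\top$ and $\Gamma=\Var(x_t)$. Let $K$ and $\Omega$ be the steady-state Kalman gain and innovation covariance. The infinite-order vector autoregression (VAR) has coefficients $B_j=G(A-KG)^{j-1}K$. In this model $\ell^{(p)}$ is the likelihood of the population least-squares VAR($p$), whose coefficients have rank at most $N$.

\begin{corollary}\label{cor:dfm}
Suppose $Q\succ0$ and put $F_*=A\Lambda Q^{-1}$.
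\begin{enumerate}
\item $M(A-KG)\to F_*$, and $M^{j-1}\norm{R^{-1/2}B_jR^{1/2}}_F\to\norm{\Lambda^{-1/2}F_*^{j-1}A\Lambda^{1/2}}_F$ for all $j\ge1$.
\item Theorem \ref{thm:sharp} applies for every $p$, with
\[
\kappa_p=\tfrac12\tr\big[Q^{-1}F_*^p(Q-Q\Gamma^{-1}Q)(F_*^p)^\top\big].
\]
\item Let $\tilde\ell$ use the true density of $y_{1:p}$ and the transitions $\mathcal N(\sum_{j\le p}B_jy_{t-j},\Omega)$. Then $\E[\ell-\tilde\ell]=O(TM^{-2p})$.
\end{enumerate}
\end{corollary}

Part 1 supplies the exact constants in Theorem 1 of IS. For $p=1$, part 3 concerns the likelihood in their Theorem 2. With $A$ invertible, as they assume, its mean absolute error vanishes if and only if $T=o(M^2)$.

\section{Illustration with two small models}\label{sec:ill}

\subsection{A shock to income dispersion}

Let $x_t$ be a stationary Gaussian AR(1) with coefficient $a\ne0$ and innovation variance $\varsigma^2$. Given the states, let log incomes $y_{it}$ be independent $\mathcal N(0,e^{x_t})$. These data are serially uncorrelated, so a VAR in $y_t$ sees no dynamics.

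The statistic $\hat x_t=\log(M^{-1}\sum_iy_{it}^2)$ is sufficient for $x_t$. The scaled error $\sqrt M(\hat x_t-x_t)$ is independent of $x_t$ and tends to $\mathcal N(0,2)$ with all moments. Conditioning on $y_t$ reweights its law by $\pi(\hat x_t-\cdot/\sqrt M)$, where $\pi$ is bounded, continuous and positive. Hence Assumption \ref{ass:reg} holds with $\Lambda=2$, and
\[
\Delta_{p,T}\sim(T-p-1)\,\frac{a^2}{2}\left(\frac{2a}{\varsigma^2M}\right)^{2p}.
\]

\subsection{Two factors and one shock}\label{sec:oneshock}

In \eqref{eq:dfm}, take $R=I$, $G^\top G=MI$ and
\[
A=\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad 0<\alpha<\beta<1 .
\]
All four conditions of Assumption 3 in IS hold. The estimator $z_t=G^\top y_t/M$ equals $x_t+\eta_t/\sqrt M$ with $\eta_t\sim\mathcal N(0,I)$. The structural shock cancels from
\[
\xi_t=\sqrt M\,(1,-1)(z_t-Az_{t-1})=(1,-1)(\eta_t-A\eta_{t-1}).
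\]
This observable series has first autocorrelation $-\varrho$ for every $M$, where $\varrho=(\alpha+\beta)/(2+\alpha^2+\beta^2)$. The proof of Corollary \ref{cor:singular} below gives
\begin{equation}\label{eq:counter}
\liminf_{M\to\infty}\Delta_{1,T}\ge-\tfrac12(T-2)\log(1-\varrho^2)>0 .
\end{equation}
For $\alpha=0.5$, $\beta=0.9$ and $T=120$, every first-order likelihood loses more than $13$ log points in the limit.

\section{Robustness and extension}\label{sec:ext}

\subsection{Necessity of low rank}

In the last example the state has no transition density, because it has more coordinates than shocks. We now study this situation for general linear sequence-space solutions. After whitening the measurement error, these take the form
\begin{equation}\label{eq:ma}
y_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j}+v_t,\qquad \sum_j\norm{\Psi_j}_F^2<\infty,
\end{equation}
with independent white noises $\epsilon_t\sim\mathcal N(0,I_q)$ and $v_t\sim\mathcal N(0,I_M)$, and $q$ fixed. Let $\Omega_p$ be the forecast error covariance given $p$ lags, and put
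\[
\delta_p=\tfrac12\log(\det\Omega_p/\det\Omega_\infty).
\]
This is the per-period loss from replacing the VAR($\infty$) by the best VAR($p$). By Proposition \ref{prop:basic}, $\Delta_{p,T}\le T\delta_p$, and $\Delta_{p,T}/T\to\delta_p$ as $T\to\infty$.

View $\boldsymbol\Psi=[\Psi_0,\Psi_1,\dots]$ as an operator on square-summable sequences, and let $W_M=\boldsymbol\Psi^*\boldsymbol\Psi/M$.

\begin{assumption}\label{ass:seq}
The impulse responses satisfy the following conditions.
\begin{enumerate}
\item $W_M\to W$ in trace norm, and $\ker W\subset\ker W_M$.
\item Writing $W^{1/2}=[\Phi_0,\Phi_1,\dots]$, the function $\Phi(\omega)=\sum_j\Phi_je^{-ij\omega}$ has rank $q$ almost everywhere.
\end{enumerate}
\end{assumption}

The first condition holds almost surely if households are drawn independently from a population whose impulse responses have finite expected squared norm. The second excludes redundant shocks. The factors are $x_t=\sum_j\Phi_j\epsilon_{t-j}$. They take values in $\mathcal H=(\ker W)^\perp$, and their number $N=\dim\mathcal H$ may be infinite. Let $\Pi=\Phi(\Phi^*\Phi)^{-1}\Phi^*$ be the orthogonal projection onto the directions that the shocks move at frequency $\omega$.

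\begin{theorem}\label{thm:class}
Under Assumption \ref{ass:seq}, $\delta_p\to0$ as $M\to\infty$ if and only if
\begin{enumerate}
\item[(a)] $x_t$ is Markov of order $p$, and
\item[(b)] $\Pi$ agrees almost everywhere with a trigonometric polynomial of degree at most $p$.
\end{enumerate}
Otherwise $\liminf_M\delta_p>0$. Condition (b) implies $N\le(p+1)q$.
\end{theorem}

Condition (a) concerns the factors. Condition (b) concerns the measurement error in the directions that the shocks do not move. The rank bound is attained by $x_t=(\epsilon_t,\dots,\epsilon_{t-p})$. For the DFM with one lag, the criterion is a single matrix equation.

\begin{corollary}\label{cor:singular}
In \eqref{eq:dfm}, suppose $\Gamma\succ0$ and $Q$ is singular. Let the columns of $C_\perp$ be a basis of $\ker Q$. If $C_\perp^\top A\Lambda C_\perp=0$, then $\Delta_{1,T}\to0$ for every fixed $T$. Otherwise there is $c>0$ such that $\Delta_{1,T}\ge c(T-2)$ for all $T$ and all large $M$.
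\end{corollary}

In Section \ref{sec:oneshock},
\[
\Pi_{11}(\omega)=\frac{1+\beta^2-2\beta\cos\omega}{2+\alpha^2+\beta^2-2(\alpha+\beta)\cos\omega}
\]
is not a trigonometric polynomial, so no fixed number of lags gives $\delta_p\to0$. IS report about seven factors for a two-asset model with three shocks. If $W$ has rank at least seven there, Theorem \ref{thm:class} rules out first-order collapse. This is a statement about the likelihood, and it does not imply that their estimator is inconsistent.

\subsection{How to choose $p$?}

A slowly growing number of lags restores the approximation, whatever the number of factors.

\begin{proposition}\label{prop:log}
In \eqref{eq:ma}, put $\Psi(\omega)=\sum_j\Psi_je^{-ij\omega}$. Suppose that $\norm{\Psi_j}_F\le c_1\sqrt M\lambda^j$ and $\Psi(\omega)^*\Psi(\omega)\succeq c_2MI_q$ for all $j$ and $\omega$, where $c_2>0$, $0<\lambda<1$ and $M\ge2$.
\begin{enumerate}
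\item There is $c=c(c_1,c_2,\lambda)$ such that $p\ge c\log(MT)$ implies $\Delta_{p,T}\le1/(MT)$.
\item For each $M$ and $p$, some such model with $c_1=c_2=1$ has
\[
\Delta_{p,T}\ge\tfrac12(T-p-1)\log(1+M\lambda^{2p+2}/3).
\]
\end{enumerate}
\end{proposition}

For $T\ge2(p+1)$, uniform accuracy over this class therefore requires $MT\lambda^{2p}\to0$. So the order $\log(MT)$ cannot be reduced.

\subsection{Bayesian inference}

Let the structural parameter $\theta$ have a proper prior $\nu$. Let $\nu^{(p)}(\cdot\mid y)$ be the posterior computed from $\ell^{(p)}$. The two joint laws of $(\theta,y)$ have divergence $\int\Delta_{p,T}\,d\nu$. The chain rule therefore gives
\[
\E\,\KL\big(\nu(\cdot\mid y)\,\Vert\,\nu^{(p)}(\cdot\mid y)\big)\le\int\Delta_{p,T}(\theta)\,\nu(d\theta),
\]
where $y$ follows the prior predictive law. Any of our upper bounds that is integrable in $\theta$ thus also bounds the error in the posterior.

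\section{Conclusion}\label{sec:conc}

With a smooth transition density and informative cross-sections, $p$ lags reproduce the likelihood up to an error of order $TM^{-2p}$, and Theorem \ref{thm:sharp} gives the constant. In linear models with fewer shocks than factors, a fixed number of lags works only under the conditions of Theorem \ref{thm:class}. Our results concern population likelihoods. We have not analyzed the simulation error of the Dynamic Mode Decomposition used by IS, nor nonlinear models with fewer shocks than states.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:basic}}
\begin{proof}
The first formula follows from $\ell=\sum_t\log f(y_t\mid y_{1:t-1})$. Also
\[
D=\Delta_{p,T}+\sum_t\E\,\KL\big(f(\cdot\mid y_{t-p:t-1})\,\Vert\,\tilde f_t(\cdot\mid y_{t-p:t-1})\big)\ge\Delta_{p,T}.
\]
Finally, $\log u\le u-1$ and Pinsker's inequality give $\E(\tilde\ell-\ell)_+\le\int(e^{\tilde\ell}-e^\ell)_+\le\sqrt{D/2}$, and $\E|\ell-\tilde\ell|=D+2\E(\tilde\ell-\ell)_+$.
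\end{proof}

\subsection{Proof of Lemma \ref{lem:swap}}\label{app:swap}
\begin{proof}
Let $\PP$ and $\QQ$ be the laws of $(x_0,Y,x_{p+1})$ and $(x_0,Y,x'_{p+1})$. Put $D_+=\KL(\PP\Vert\QQ)=\MI(x_0;x_{p+1}\mid Y)$ and $D_-=\KL(\QQ\Vert\PP)$. We bound $D_++D_-$.

Given $Y$, the pair $(x,x')$ has density proportional to
\[
\pi(x_0)\pi(x_0')\prod_{t=1}^pg_t(y_t\mid x_t)g_t(y_t\mid x'_t)\prod_{t=0}^pk(x_t,x_{t+1})k(x'_t,x'_{t+1}).
\]
In particular $x_t\ne x_t'$ almost surely. Set $\sigma_t=1$ if $x_t$ precedes $x'_t$ lexicographically, and $\sigma_t=-1$ otherwise. Let $\mathcal U$ be generated by $Y$ and all the unordered pairs $\{x_t,x'_t\}$. Let $\mathcal V\subset\mathcal U$ be generated by $Y$ and the unordered pairs at dates $0$ and $p+1$.

Swapping $x_t$ with $x_t'$ changes the signs of $J_{t-1}$ and $J_t$. Hence $J_t^0=\sigma_t\sigma_{t+1}J_t$ is $\mathcal U$-measurable. So is $e^{-J_t}k(x_t,x_{t+1})k(x'_t,x'_{t+1})$, which is the square root of the product of all four transition densities. Given $\mathcal U$, the signs therefore have probabilities proportional to $\exp\sum_t\sigma_t\sigma_{t+1}J^0_t$. The products $\sigma_t\sigma_{t+1}$ are then independent, with means $\tanh J_t^0$. Writing $S=\sigma_0\sigma_{p+1}$ and $\Theta=\prod_{t=0}^p\tanh J_t$, we get $\E[S\mid\mathcal U]=\prod_t\tanh J_t^0=S\Theta$. Thus
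\begin{equation}\label{eq:rho}
\rho:=\E[S\mid\mathcal V]=\E[S\Theta\mid\mathcal V].
\end{equation}

For a function $\psi$ of the two end states and other arguments, which are held fixed, write
\[
\Box\psi=\psi(x_0,x_{p+1})+\psi(x_0',x'_{p+1})-\psi(x_0,x'_{p+1})-\psi(x'_0,x_{p+1}).
\]
Since $k>0$, the laws $\PP$ and $\QQ$ are equivalent. Put $J_*=\frac12\Box\log(d\PP/d\QQ)$. Each of its four signed terms has an integrable negative part, and $\E J_*=D_++D_-$. The swapping argument, applied to the conditional density of the end states alone, gives $\rho=\tanh(SJ_*)$. Hence
\begin{equation}\label{eq:sym}
D_++D_-=\E[S\artanh\rho]=\E\,\phi(\rho),\qquad \phi(s):=s\artanh s .
\end{equation}

The function $\phi$ is even and convex. Convexity of $\artanh$ on $[0,1)$ gives $\artanh(s\tanh|J_0|)\le s|J_0|$ for $s\in[0,1]$. So both $|\Theta|$ and $\artanh|\Theta|$ are at most $\prod_t|J_t|$. By \eqref{eq:rho} and Jensen's inequality,
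\begin{equation}\label{eq:dom}
\rho^2\le\phi(\rho)\le\E\Big[\prod_{t=0}^pJ_t^2\Bigm|\mathcal V\Big].
\end{equation}
Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound}}
\begin{proof}
Put $d_t=x_t-x'_t$. Then
\begin{equation}\label{eq:J}
J_t=\frac12\int_0^1\!\!\int_0^1d_{t+1}^\top H(x_t'+\tau d_t,\;x'_{t+1}+\tau'd_{t+1})\,d_t\,d\tau\,d\tau',
\end{equation}
so $|J_t|\le\frac b2|d_t||d_{t+1}|$. The pairs $(x,Y)$ and $(x',Y)$ have the same law. Hence $\norm{d_t}_r\le2e_r$ for $1\le t\le p$. Adding one increment of each copy bounds $\norm{d_0}_r$ and $\norm{d_{p+1}}_r$ by $2(s_r+e_r)$. For any $r\ge4p+4$, H\"older's inequality now gives
\begin{equation}\label{eq:holder}
\Big\lVert\prod_{t=0}^pJ_t\Big\rVert_{r/(2p+2)}\le(2b)^{p+1}(s_r+e_r)^2e_r^{2p}.
\end{equation}
Given $y_{t-p:t-1}$, the variables $y_{1:t-p-1}$, $x_{t-p-1}$, $x_t$, $y_t$ form a Markov chain in this order. By data processing,
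\begin{equation}\label{eq:dp}
\MI(y_t;y_{1:t-p-1}\mid y_{t-p:t-1})\le\MI(x_t;x_{t-p-1}\mid y_{t-p:t-1}).
\end{equation}
Apply Lemma \ref{lem:swap} and \eqref{eq:holder}, with $r=4p+4$, to the chain started at date $t-p-1$. Then sum over $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
We keep the notation above. Since $|u^-(x_0,x_1)-u^-(x_1,x_1)|\le b|x_1-x_0|$, the centered score $\bar u^-$ is well defined and lies in $L^r$. The same holds for $\bar u^+$. Fatou's lemma gives $\Lambda(x_t)\in L^{r/2}$. Thus $\chi\in L^2$ by H\"older's inequality.

We use the following fact twice. Suppose the law of $\xi$ does not depend on $M$, and some $\mathcal F_M$-measurable estimator of $\xi$ is consistent. Then
\begin{equation}\label{eq:fact}
\E\big|h(\xi)-\E[h(\xi)\mid\mathcal F_M]\big|\to0\quad\text{for every integrable }h.
\end{equation}
For bounded continuous $h$ this follows by plugging in the estimator. Such functions are dense in $L^1$.

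\medskip\noindent\textbf{Claim 1.}
\emph{Let $\mathcal G=\sigma(Y,x_0,x_0',x_{p+1},x'_{p+1})$, and let $\mu_t$ be the law of $x_t$ given $y_t$. On an enlarged space there are $\tilde x_t,\tilde x'_t$, $1\le t\le p$, which given $\mathcal G$ are all independent with laws $\mu_t$, and which equal $x_t,x'_t$ with probability tending to one.}

Let $\E_0$ refer to the model with the same $g$ and independent states of law $\pi$. Relative to it, the true law of $(x,Y)$ has density $w=\prod_{t=0}^pk(x_t,x_{t+1})/\pi(x_{t+1})$. Put $\mathcal F=\sigma(x_0,Y,x_{p+1})$. The true law of $x_{1:p}$ given $\mathcal F$ has density $w/\E_0[w\mid\mathcal F]$ relative to $\bigotimes_t\mu_t$. The expected total variation distance between these two conditional laws is $\frac12\E_0|w-\E_0[w\mid\mathcal F]|$, which tends to zero by \eqref{eq:fact}. Given $\mathcal G$, the vectors $x_{1:p}$ and $x'_{1:p}$ are independent, and each has such a conditional law. A maximal coupling proves the claim.

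\medskip\noindent\textbf{Claim 2.}
\emph{The vector $(x,x'_0,x'_{p+1})$ converges in law. In the limit, $(x_0',x'_{p+1})$ is a conditionally independent copy of $(x_0,x_{p+1})$ given $x_{1:p}$. With $\E_\infty$ denoting expectation in the limit,}
\begin{equation}\label{eq:box}
\E_\infty[\Box\psi\,\Box\chi]=4\E[\psi\chi]\qquad\text{for every }\psi(x)\in L^2 .
\end{equation}

For bounded continuous $h_1,h_2$, put $\bar h_2(x_{1:p})=\E[h_2(x_0,x_{p+1})\mid x_{1:p}]$. By \eqref{eq:fact},
\[
\E[h_1(x)h_2(x_0',x'_{p+1})]=\E\big[h_1(x)\,\E[\bar h_2\mid Y]\big]\to\E[h_1\bar h_2].
\]
This identifies the limit. There, the four end states are independent given $x_{1:p}$, and $\chi$ has conditional mean zero in each end state separately. Symmetry gives $\E_\infty[\Box\psi\Box\chi]=4\E_\infty[\psi\Box\chi]$, and the three terms containing a primed variable vanish.

\medskip\noindent\textbf{Claim 3.}
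\emph{$M^pS\rho-\frac12\Box\chi\to0$ in probability, and $M^{2p}(D_++D_-)\to2\kappa_p$.}

Put $\zeta_t=\sqrt M(\tilde x_t-\tilde x'_t)$, $\hat H_t=H(\hat x_t,\hat x_{t+1})$ and
\[
U=u^-(x_0,\hat x_1)-u^-(x_0',\hat x_1),\qquad V=u^+(\hat x_p,x_{p+1})-u^+(\hat x_p,x'_{p+1}).
\]
All states have law $\pi$, and $\norm{\zeta_t}_r\le2\sqrt Me_r=O(1)$. By \eqref{eq:J}, Claim 1 and uniform continuity on compact sets, the following hold up to $o_P(1)$:
\[
\sqrt MJ_0=\tfrac12\zeta_1^\top U,\qquad MJ_t=\tfrac12\zeta_{t+1}^\top\hat H_t\zeta_t\quad(1\le t<p),\qquad \sqrt MJ_p=\tfrac12V^\top\zeta_p .
\]
Hence $M^p\Theta-\Xi\to0$ in probability, where
\[
\Xi=2^{-p-1}V^\top(\zeta_p\zeta_p^\top)\hat H_{p-1}(\zeta_{p-1}\zeta_{p-1}^\top)\cdots\hat H_1(\zeta_1\zeta_1^\top)U .
\]
Both $M^p\Theta$ and $\Xi$ are bounded in $L^{r/(2p+2)}$. For the first this is \eqref{eq:holder}. For the second use $|U|\le b|d_0|$, $|V|\le b|d_{p+1}|$ and H\"older's inequality. As $r/(2p+2)>2$, the difference tends to zero in $L^2$.

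Given $\mathcal G$, the $\zeta_t$ are independent with second moments $2\Lambda_t$, where $\Lambda_t=M\Var(x_t\mid y_t)$. Therefore
\[
Z:=\E[\Xi\mid\mathcal G]=\tfrac12V^\top\Lambda_p\hat H_{p-1}\cdots\hat H_1\Lambda_1U=\tfrac12\Box\chi+o_P(1).
\]
Here the centering terms of \eqref{eq:chi} cancel in $\Box\chi$, which is therefore a continuous function of $(x,x_0',x'_{p+1})$. Swapping either end pair changes the signs of both $S$ and $Z$, so $SZ$ is $\mathcal V$-measurable. Since $S$ is $\mathcal G$-measurable and $\mathcal V\subset\mathcal G$, \eqref{eq:rho} gives
\[
M^p\rho-SZ=\E[S(M^p\Theta-\Xi)\mid\mathcal V]\to0\quad\text{in }L^2 .
\]
This proves the first assertion. By Claim 2, $M^{2p}\phi(\rho)$ converges in law to $\frac14(\Box\chi)^2$. It is bounded in $L^{r/(4p+4)}$ by \eqref{eq:dom} and \eqref{eq:holder}, hence uniformly integrable. Now \eqref{eq:sym} and \eqref{eq:box} give $M^{2p}(D_++D_-)\to\E\chi^2$.

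\medskip\noindent\textbf{Claim 4.}
\emph{Let $\PP_y,\QQ_y$ be the laws of $y_{0:p+1}$ obtained from $\PP,\QQ$ by drawing the two end observations from $g$. Put $D_+^y=\KL(\PP_y\Vert\QQ_y)$ and $D^y_-=\KL(\QQ_y\Vert\PP_y)$. Then $\liminf M^{2p}D_\pm^y\ge\kappa_p$.}

Let $\psi$ be bounded and Lipschitz. Put $\hat\psi=\psi(\hat x_{0:p+1})$ and $\psi_M=\E[\hat\psi\mid x_0,Y,x_{p+1}]$. Each of the four end states has law $\pi$, so $\E|\Box\psi_M-\Box\psi|=O(e_1)\to0$. Since $S\Box\psi_M$ is $\mathcal V$-measurable,
\[
M^p(\PP_y\hat\psi-\QQ_y\hat\psi)=\tfrac12M^p\E[\Box\psi_M]=\tfrac12\E[M^pS\rho\,\Box\psi_M]\to\tfrac14\E_\infty[\Box\chi\Box\psi]=\E[\psi\chi].
\]
The limit uses Claims 2 and 3 and the $L^2$ bound on $M^p\rho$. Moreover $\PP_y\hat\psi^2\to\E\psi^2$. The same holds under $\QQ_y$ by Pinsker's inequality, because $D_+^y\le D_+\to0$.

For probability laws $P,P'$ and bounded $h$, we have $\KL(P\Vert P')\ge Ph-P'(e^h-1)$. Taking $h=\pm M^{-p}\hat\psi$ yields
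\[
\liminf M^{2p}D^y_\pm\ge\E[\psi\chi]-\tfrac12\E\psi^2 .
\]
Letting $\psi\to\chi$ in $L^2$ proves the claim.

\medskip
Data processing gives $D_\pm^y\le D_\pm$. Claims 3 and 4 then force both $M^{2p}D_+^y$ and $M^{2p}D_+$ to converge to $\kappa_p$. Since $D^y_+=\MI(y_0;y_{p+1}\mid Y)$, Proposition \ref{prop:basic}, stationarity and \eqref{eq:dp} give
\[
D_+^y\le\frac{\Delta_{p,T}}{T-p-1}\le D_+\qquad\text{for all }T .
\]
This proves the uniform limit. The equivalences follow from Proposition \ref{prop:basic}.

Finally, suppose $H$ and $\Lambda$ are invertible. Given $x_{1:p}$, the end states are independent with positive densities. As functions of the end states, the two scores have Jacobians $H$ and $H^\top$. No nonzero linear combination of the coordinates of either score is therefore constant, and both conditional covariance matrices are positive definite. The matrix between the scores in \eqref{eq:chi} is invertible, so $\E[\chi^2\mid x_{1:p}]>0$.
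\end{proof}

\subsection{Proof of Corollary \ref{cor:dfm}}
\begin{proof}
Put $\mathcal J=G^\top R^{-1}G$. The steady-state prediction and filtering covariances satisfy $\Sigma=Q+A\Sigma_fA^\top$ and $\Sigma_f=(\Sigma^{-1}+\mathcal J)^{-1}\preceq\mathcal J^{-1}$. Hence $\Sigma\to Q$ and $M\Sigma_f\to\Lambda$. We also have $K=A\Sigma_fG^\top R^{-1}$ and $F:=A-KG=A\Sigma_f\Sigma^{-1}$. Part 1 follows from
\[
\norm{R^{-1/2}B_jR^{1/2}}_F=\norm{\mathcal J^{1/2}F^{j-1}A\Sigma_f\mathcal J^{1/2}}_F .
\]

For part 2, the estimator $\hat x_t=\mathcal J^{-1}G^\top R^{-1}y_t$ has error $\mathcal N(0,\mathcal J^{-1})$, and $\Var(x_t\mid y_t)=(\Gamma^{-1}+\mathcal J)^{-1}$. Since $H=Q^{-1}A$, both assumptions hold. The centered scores are independent, with $\bar u^+=A^\top Q^{-1}Cw_{p+1}$ and $\Var(\bar u^-)=Q^{-1}-\Gamma^{-1}$. Thus $\chi=(Cw_{p+1})^\top Q^{-1}F_*^pQ\bar u^-$, which gives the formula.

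For part 3, let $m_t$ be the steady-state predictor of $x_t$ and $a_t$ the innovation. Then $y_t-\sum_{j\le p}B_jy_{t-j}=a_t+GF^pm_{t-p}$, and the two terms are independent. Because $\Var(y_t\mid y_{1:t-1})\succeq\Omega$, each date contributes at most
\[
\tfrac12\tr\big[G^\top\Omega^{-1}G\,F^p\Var(m_t)(F^p)^\top\big]
\]
to $\E[\ell-\tilde\ell]$. This is $O(M^{-2p})$, since $G^\top\Omega^{-1}G=(\Sigma+\mathcal J^{-1})^{-1}\preceq Q^{-1}$ and $\Var(m_t)\preceq\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}
\begin{proof}
Integrals denote averages over frequency. Consider an $n$-dimensional stationary Gaussian process whose spectral density $f$ is bounded below by a positive multiple of $I$. We first recall that
\begin{equation}\label{eq:var}
2\delta_p=\min_g\int d_g,\qquad d_g=\tr(fg)-\log\det(fg)-n,
\end{equation}
where $g$ ranges over everywhere positive definite trigonometric polynomials of degree at most $p$.

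Indeed, the matrix Fej\'er--Riesz theorem writes $g=a^*V^{-1}a$ with $V\succ0$. Here $a$ is a polynomial of degree at most $p$ in $z=e^{-i\omega}$, with $a(0)=I$ and $\det a\ne0$ on the closed unit disk. Then $\int\log\det g=-\log\det V$ and $\int afa^*\succeq\Omega_p$. Also $\int\log\det f=\log\det\Omega_\infty$ (Wiener and Masani 1957). Hence
\[
\int d_g\ge\tr(V^{-1}\Omega_p)+\log\det V-\log\det\Omega_\infty-n\ge2\delta_p .
\]
Equality holds for the least-squares VAR($p$), whose polynomial is invertible on the closed disk (Whittle 1963).

\medskip\noindent\textbf{Claim 1.}
\emph{If $\delta_p\to0$ along a subsequence, then (b) holds.}

Let $f=I+\Psi\Psi^*$ be the spectral density of $y_t$, and let $g$ attain \eqref{eq:var}. Each eigenvalue $\mu$ of $f^{1/2}gf^{1/2}$ satisfies $(\sqrt\mu-1)^2\le\mu-1-\log\mu\le d_g$. As $f\succeq I$, we obtain $\norm{g-f^{-1}}\le2\sqrt{d_g}+d_g$. The Fourier coefficients of $f^{-1}$ of order $|j|>p$ thus have norm at most $2\sqrt{2\delta_p}+2\delta_p$.

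Take the polar decomposition $\boldsymbol\Psi=\sqrt M\,U_MW_M^{1/2}$. Define $\Phi^M$ from $W_M$ as $\Phi$ was defined from $W$. By the Woodbury identity,
\[
f^{-1}=I-U_M\Pi_MU_M^*,\qquad \Pi_M=\Phi^M\big(M^{-1}I+(\Phi^M)^*\Phi^M\big)^{-1}(\Phi^M)^* .
\]
Since $U_M$ is isometric on the range of $W_M^{1/2}$, the same bound applies to the coefficients of $\Pi_M$. The inequality of Powers and St\o rmer (1970), $\norm{W_M^{1/2}-W^{1/2}}_F^2\le\tr|W_M-W|$, shows that $\Phi^M\to\Phi$ in $L^2$. As $\Phi^*\Phi$ is invertible almost everywhere, $\Pi_M\to\Pi$ in measure. Also $\norm{\Pi_M}\le1$, so the Fourier coefficients converge. Those of $\Pi$ therefore vanish for $|j|>p$.

\medskip\noindent\textbf{Claim 2.}
\emph{Condition (b) implies $N\le(p+1)q$.}

By continuity, the polynomial version of $\Pi$ is a projection of rank $q$ at every frequency. Fix $p+1$ distinct frequencies. Let $h$, in the complexification of $\mathcal H$, be orthogonal to the range of $\Pi$ at each of them. The nonnegative trigonometric polynomial $h^*\Pi h$ has degree at most $p$ and $p+1$ double zeros, so it vanishes identically. Then $\Phi_j^*h=0$ for all $j$. Thus $W^{1/2}h=0$, and so $h=0$. The $p+1$ ranges therefore span the space.

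\medskip
When $N<\infty$ we can reduce the data to $N$ dimensions, as in Jungbacker and Koopman (2015). The kernel condition gives $y_t=Gx_t+v_t$ with $G=\boldsymbol\Psi(W|_{\mathcal H})^{-1/2}$, and $G^\top G/M\to I$. For large $M$,
\begin{equation}\label{eq:z}
z_t=(G^\top G)^{-1}G^\top y_t=x_t+\eta_t/\sqrt M,\qquad \Var(\eta_t)=\Lambda_M\to I .
\end{equation}
The remainder $y_t-Gz_t$ is white noise independent of the process $z$. So $y$ and $z$ have the same $\delta_p$ and $\Delta_{p,T}$.

\medskip\noindent\textbf{Claim 3.}
\emph{If $\delta_p\to0$ along a subsequence, then (a) holds.}

By Claims 1 and 2, \eqref{eq:z} applies. Let $\Omega_j^z$ and $\Omega_j^x$ be the forecast error covariances of $z$ and $x$ given $j\le\infty$ own lags. Revealing the corresponding lags of $x$ shows that $\Omega_j^z\succeq\Omega_j^x$. Applying any fixed predictor of $x$ with finitely many of these lags to $z$ shows that $\limsup\tr\Omega_j^z\le\tr\Omega_j^x$. Hence $\Omega_j^z\to\Omega_j^x$. Since $\Omega_\infty^z\preceq\Omega_p^z\preceq e^{2\delta_p}\Omega_\infty^z$, we get $\Omega^x_p=\Omega^x_\infty$. For a Gaussian process this is (a).

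\medskip\noindent\textbf{Claim 4.}
\emph{Conditions (a) and (b) imply $\delta_p\to0$.}

By Claim 2, $N<\infty$. By (a), a lag polynomial $a$ of degree at most $p$, with $a(0)=I$, turns $x_t$ into white noise. Thus $a\Phi\Phi^*a^*$ is constant almost everywhere. It has rank $q$, because $\det a$ has finitely many zeros. Write it as $C_0C_0^\top$ with $C_0$ of full column rank, and put $c=(C_0^\top C_0)^{-1}C_0^\top a$. Then $O=c\Phi$ is a unitary $q\times q$ matrix, and
\[
\Phi^*c^*c\,\Phi=I,\qquad c\,\Pi c^*=O(\Phi^*\Phi)^{-1}O^* .
\]
So $\tr(c\Pi c^*)^{-1}=\tr\Phi^*\Phi$ is integrable. The trigonometric polynomial $c\Pi c^*$ must then be nonsingular everywhere, since near a singular frequency $\omega_0$ its least eigenvalue would be $O(|\omega-\omega_0|)$. Consequently $\Phi$ is essentially bounded, and $c$ is injective on the range of $\Pi$. It follows that
\[
g=I-\Pi+M^{-1}c^*c
\]
is admissible in \eqref{eq:var}. The spectral density of $\sqrt Mz_t$ is $f=\Lambda_M+M\Phi\Phi^*$. With $E_M=I-\Pi+M^{-1/2}\Pi$, we have, uniformly outside a null set,
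\[
E_MfE_M\to I-\Pi+\Phi\Phi^*,\qquad E_M^{-1}gE_M^{-1}\to I-\Pi+\Pi c^*c\,\Pi .
\]
These limits are inverse to each other, because $\Phi^*c^*c\Phi=I$. Thus $E_MfgE_M^{-1}\to I$ and $d_g\to0$ uniformly. By \eqref{eq:var}, $\delta_p\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:singular}}
\begin{proof}
Whiten $v_t$ and replace $x_t$ by $\Lambda^{-1/2}x_t$. This preserves the stated condition and makes $\Lambda=I$. Define $z_t$ by \eqref{eq:z} and put
\[
\xi_t=\sqrt M\,C_\perp^\top(z_t-Az_{t-1})=C_\perp^\top(\eta_t-A\eta_{t-1}).
\]
The vector $(\xi_2,\xi_3,z_2)$ has a nondegenerate Gaussian limit. In the limit $z_2$ is independent of $(\xi_2,\xi_3)$, and $\E\xi_3\xi_2^\top=-C_\perp^\top AC_\perp$. By Proposition \ref{prop:basic} and data processing,
\[
\Delta_{1,T}/(T-2)\ge\MI(z_3;z_1\mid z_2)\ge\MI(\xi_3;\xi_2\mid z_2).
\]
The right side has a positive limit if $C_\perp^\top AC_\perp\ne0$. In Section \ref{sec:oneshock} the limit is $-\frac12\log(1-\varrho^2)$, which proves \eqref{eq:counter}.

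Now let $C_\perp^\top AC_\perp=0$. Choose $C$ of full column rank $q$ with $CC^\top=Q$. Assumption \ref{ass:seq} holds, and up to an isometry $\Phi=(I-Ae^{-i\omega})^{-1}C$. The matrix $L=C_\perp^\top(I-Ae^{-i\omega})$ has rank $N-q$ and annihilates $\Phi$. Hence $I-\Pi=L^*(LL^*)^{-1}L$. Here $LL^*=C_\perp^\top(I+AA^\top)C_\perp$ is constant, so (b) holds with $p=1$. Condition (a) holds by \eqref{eq:dfm}. Theorem \ref{thm:class} gives $\Delta_{1,T}\le T\delta_1\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:log}}
\begin{proof}
Constants below depend only on $c_1,c_2,\lambda$. Put $P(z)=M^{-1/2}\sum_j\Psi_jz^j$ and $V(z)=M^{-1}I+P(1/z)^\top P(z)$. On $\sqrt\lambda\le|z|\le1/\sqrt\lambda$ these functions are analytic, with uniformly bounded values and derivatives. On the unit circle $V\succeq c_2I$. Hence $\norm{V^{-1}}\le2/c_2$ on a fixed annulus $\gamma\le|z|\le1/\gamma$ with $\gamma<1$.

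On the circle, $I-f^{-1}=P(z)V(z)^{-1}P(1/z)^\top$. By Cauchy's estimate, its $j$th Fourier coefficient has Frobenius norm $O(\gamma^{|j|})$. Let $g$ be the truncation of $f^{-1}$ at degree $p$. As $\norm f=O(M)$,
\[
\norm{f^{1/2}gf^{1/2}-I}_F^2\le c'M^2\gamma^{2p}.
\]
For $c$ large and $p\ge c\log(MT)$, the right side is at most $1/(MT^2)<1/4$. Then $g\succ0$. Since $\mu-1-\log\mu\le(\mu-1)^2$ for $\mu\ge1/2$, \eqref{eq:var} gives $\delta_p\le1/(MT^2)$. This proves part 1.

For part 2, take orthonormal $h_1,h_2\in\R^M$ and put $s=\lambda^{2p+2}$. Let
\[
y_t=\sqrt M\,h_1\epsilon_t+\sqrt{Ms}\,h_2\epsilon_{t-p-1}+v_t .
\]
The only dependence across dates is within the mutually independent pairs $(h_1^\top y_{t-p-1},h_2^\top y_t)$. Each of the $T-p-1$ terms in Proposition \ref{prop:basic} therefore equals
\[
\tfrac12\log\Big(1+\frac{M^2s}{1+M+Ms}\Big)\ge\tfrac12\log(1+Ms/3).\qedhere
\]
\end{proof}

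\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, B. D. O. and M. Deistler (2008). Properties of zero-free transfer function matrices. \emph{SICE Journal of Control, Measurement, and System Integration} 1, 284--292.
\item Atar, R. and O. Zeitouni (1997). Exponential stability for nonlinear filtering. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 33, 697--725.
\item Auclert, A., B. Bard\'oczy, M. Rognlie and L. Straub (2021). Using the sequence-space Jacobian to solve and estimate heterogeneous-agent models. \emph{Econometrica} 89, 2375--2408.
\item Azzalini, A. (1983). Maximum likelihood estimation of order $m$ for stationary stochastic processes. \emph{Biometrika} 70, 381--387.
\item Bai, J. and K. Li (2016). Maximum likelihood estimation and inference for approximate factor models of high dimension. \emph{Review of Economics and Statistics} 98, 298--309.
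\item Barigozzi, M., D. Fresoli and E. Ruiz (2026). Mean square errors of factors extracted using principal components, linear projections, and Kalman filter. arXiv:2601.04087.
\item Barigozzi, M. and M. Luciani (2019). Quasi maximum likelihood estimation and inference of large approximate dynamic factor models via the EM algorithm. arXiv:1910.03821.
\item Forni, M., M. Hallin, M. Lippi and P. Zaffaroni (2015). Dynamic factor models with infinite-dimensional factor spaces: one-sided representations. \emph{Journal of Econometrics} 185, 359--371.
\item Iao, M. C. and Y. J. Selvakumar (2024). Estimating HANK with micro data. arXiv:2402.11379.
\item Jungbacker, B. and S. J. Koopman (2015). Likelihood-based dynamic factor analysis for measurement and forecasting. \emph{Econometrics Journal} 18, C1--C21.
\item Liu, L. and M. Plagborg-M\o ller (2023). Full-information estimation of heterogeneous agent models using macro and micro data. \emph{Quantitative Economics} 14, 1--35.
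\item Powers, R. T. and E. St\o rmer (1970). Free states of the canonical anticommutation relations. \emph{Communications in Mathematical Physics} 16, 1--33.
\item Sargent, T. J., Y. J. Selvakumar and Z. Yang (2026). Dynamic mode decompositions and vector autoregressions.
\item Sheffield, S. (2005). \emph{Random Surfaces}. Ast\'erisque 304.
\item Shuval, B. and I. Tal (2018). Universal polarization for processes with memory. arXiv:1811.05727.
\item van Handel, R. (2008). Discrete time nonlinear filters with informative observations are stable. \emph{Electronic Communications in Probability} 13, 562--575.
\item Whiteley, N. (2017). Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582.
\item Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika} 50, 129--134.
\item Wiener, N. and P. Masani (1957). The prediction theory of multivariate stochastic processes, I. \emph{Acta Mathematica} 98, 111--150.
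\item Zuk, O., E. Domany, I. Kanter and M. Aizenman (2005). From finite-system entropy to entropy rate for a hidden Markov process. arXiv:cs/0510016.
\end{list}

\end{document}
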